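\documentclass[review]{elsarticle}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}
\theoremstyle{definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\def\rea{\mathbb{R}}
\def\E{\mathbb{E}}
\def\Prob{\mathbb{P}}
\def\calf{{\cal F}}
\def\calg{{\cal G}}
\def\calr{{\cal R}}
\def\cals{{\cal S}}
\def\calw{{\cal W}}
\def\calx{{\cal X}}
\def\sat{\operatorname{sat}}

\begin{document}
\begin{frontmatter}
\title{\textbf{Maximum Power Point Tracking of a Windmill with Unknown Wind and Unknown Power Coefficient}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Estimators of the windmill power coefficient need the wind speed, and estimators of the wind speed need the power coefficient. We study maximum power point tracking when both are unknown. The setting is the one-mass model with known inertia, bounded torque gain and exact rotor speed measurements. The curve is any $C^2$ function with a single nondegenerate maximum. The wind is any uniformly continuous signal whose range keeps the rotor out of stall. We prove that no deterministic controller solves this problem, and that a randomized one does. Using probing of vanishing amplitude and an increasing sampling rate, it almost surely finds the optimal torque gain, and its relay version reaches the maximum power point whenever some admissible torque can. It also recovers the wind and the recurrently visited part of the curve, up to one scale factor that is not identifiable. Finally, for sufficiently rich classes of smooth curves and of persistently gusty winds with H\"older exponent $H$, we determine the minimax growth of the integrated squared deviation from the rotor speed of the ideally tuned turbine. It is bounded if $H>1/2$, and equals $T^{(1-2H)/(3-2H)+o(1)}$ if $H<1/2$. For Kolmogorov's value $H=1/3$ the exponent is $1/7$.
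\end{abstract}
\end{frontmatter}

%%%%%%%%%%%%%%%%%%
\section{Introduction}
\label{sec1}
%%%%%%%%%%%%%%%%%%

Below rated wind speed, a wind turbine should run at the top of its power coefficient curve $C_p$. This task is called maximum power point tracking (MPPT). The curve is poorly known and changes as the blades age, so one would like to learn it during operation.

Bobtsov, Ortega, Aranovskiy and Cisneros \cite{BOB} gave an exponentially convergent estimator for the classical three-parameter curve. Their turbine is either off-grid in constant wind, or loaded with a special torque computed from the wind acceleration. They leave open whether an on-line adaptive MPPT controller can be obtained. In both cases they take the wind as known, on the grounds that wind speed estimators are available.

Those estimators, however, are built on the curve $C_p$ \cite{SOL,ORT,LIU}, and a nacelle anemometer is a poor measure of the wind that drives the rotor \cite{LIU}. The torque balance is thus one equation with two unknowns, a difficulty described in \cite{BRA} as ill-conditioning. The adaptive torque law of \cite{JOH} avoids it by measuring the wind. Extremum seeking \cite{CRE,GHA,ROT} needs neither wind nor curve and is used in turbulent conditions, but its convergence analysis assumes constant or slow wind; see, {\em e.g.}, \cite{MGR}. The closest work we know is \cite{MUL}, where periodic excitation is used to calibrate a given internal model without wind measurement. We are not aware of a convergence theorem, or of a fundamental limit, for the following problem.\\

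\noindent {\bf Blind MPPT Problem} Consider the scalar system
$$
J\dot\omega=\kappa\frac{v_w^3(t)}{\omega}\,C_p\Big(\frac{v_w(t)}{\omega}\Big)-T_e ,
$$
where the {\em function} $C_p$ and the {\em signal} $v_w$ are unknown. Using only the rotor speed $\omega$, choose the generator torque $T_e$ so that the turbine behaves asymptotically as if both were known.\\

We consider two scenarios for the behavior to be attained.\\

\noindent {\bf S1} The standard law $T_e=k_\star\omega^2$, with the gain $k_\star$ that corresponds to the top of the true curve.\\

\noindent {\bf S2} The relay law that uses all the available torque to push the rotor toward the top of the true curve. It achieves exact MPPT whenever this is feasible.\\

We assume that $J$ is known, that $\omega$ is measured exactly, that $C_p$ has a single nondegenerate maximum, and that the rotor stays out of stall. The wind is uniformly continuous and is not influenced by the controller. Nothing is assumed about its statistics or about how fast it varies. The results are as follows.

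\begin{enumerate}
\item Every deterministic controller fails for some curve and some arbitrarily slow wind, even within the three-parameter family (Proposition \ref{pro3}). This includes extremum seeking with any prescribed dither.
\item A randomized controller with one adapted parameter solves the problem almost surely in each scenario (Proposition \ref{pro4}). Its probing amplitude and sampling period tend to zero. An extension estimates the wind and the recurrently visited part of the curve, up to an unavoidable scale factor (Proposition \ref{pro5}). No excitation hypothesis is needed.
\item For smooth curves and persistently gusty $H$-H\"older winds, exponential convergence in {\bf S1} is possible if $H>1/2$. If $H<1/2$ and the two classes are rich enough, the best possible growth exponent of the integrated squared speed error is $(1-2H)/(3-2H)$ (Proposition \ref{pro6}).
\end{enumerate}

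Several ideas come from elsewhere. Random test signals are known to neutralize arbitrary exogenous disturbances in regression and in static optimization \cite{POL,SPA,GRA,FLA}, and they have been used in extremum seeking \cite{MAN}. Local polynomial estimators and two-point lower bounds are standard \cite{TSY}. The principle that a small cost limits the information gathered underlies the $\sqrt T$ lower bound for static optimization in white noise \cite{SHA}. Here the disturbance acts {\em inside} the unknown nonlinearity of a dynamical system, and we seek the top of the curve itself, not that of its average over the wind. The key step is a regression equation for the slope of the aerodynamic torque as a function of its own value, from which the wind is absent.

Sections \ref{sec2} and \ref{sec3} describe the curve, the dynamics and the problem. Section \ref{sec4} collects auxiliary results, and Section \ref{sec5} derives the regression equations. Deterministic controllers are ruled out in Section \ref{sec6}. The adaptive controller is given in Section \ref{sec7} and the optimal rate in Section \ref{sec8}. Section \ref{sec9} lists limitations and open questions.\\

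\noindent {\bf Notation.} The norm of $L^2[0,T]$ is $\|\cdot\|_T$, and $\sat_I$ is the projection onto the interval $I$. The symbols $c,C$ denote positive constants that may change from line to line. They, and the constants in $O(\cdot)$, do not depend on time, on the random choices or on the particular wind. They are uniform over compact sets of curves.

%%%%%%%%%%%%%%%%%%
\section{Power Coefficient of the Windmill}
\label{sec2}
%%%%%%%%%%%%%%%%%%

As in \cite{BOB}, the captured power is $P_w=\kappa v_w^3C_p(z)$, with $z:=v_w/\omega$ and $\kappa>0$. The mechanical torque is therefore
$$
T_m=\omega^2 g(\log z),\qquad g(s):=\kappa e^{3s}C_p(e^s).
$$
We also refer to $g$ as the curve. Fix numbers $0\le k_-<k_+$, $w_-<w_+$ and $s_-<s_+$. The first two pairs will bound the torque gain and the wind. Put
$$
\cals:=[\,s_--(w_+-w_-),\;s_++(w_+-w_-)\,].
$$

\noindent {\bf Assumption A1} [Curve] The function $C_p$ is of class $C^2$, and
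\begin{itemize}
\item[(i)] $g'>0$ on $\cals$, $g(s_-)<k_-$ and $g(s_+)>k_+$;
\item[(ii)] $C_p'$ has exactly one zero $z_\star$ with $\log z_\star\in\cals$, and it satisfies $C_p''(z_\star)<0$ and $k_\star:=g(\log z_\star)\in(k_-,k_+)$.
\end{itemize}

These conditions are open in $C^2(\cals)$. The inequality $g'>0$ says that the torque increases with the wind. This is what we mean by absence of stall, and it is also the condition used in \cite{ORT,LIU} to estimate the wind when $C_p$ is known.

On the interval $g(\cals)\supset[k_-,k_+]$ define the $C^1$ functions
$$
\gamma:=g'\circ g^{-1},\qquad D(k):=\gamma(k)-3k .
$$
Since $D(g(s))=\kappa e^{4s}C_p'(e^s)$, the only zero of $D$ is $k_\star$, and $D'(k_\star)<0$. Hence there are constants $0<D_-<D_+$ such that
\begin{equation}
\label{sector}
D_-\le -\frac{D(k)}{k-k_\star}\le D_+,\qquad k\in[k_-,k_+],\;k\ne k_\star .
\end{equation}
The function $\gamma$ also determines the normalized curve. Indeed, if $\eta=g(\log z)$, then
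\begin{equation}
\label{zeta}
\frac{z}{z_\star}=\zeta(\eta):=\exp\int_{k_\star}^{\eta}\frac{dq}{\gamma(q)},\qquad
\frac{C_p(z)}{C_p(z_\star)}=\frac{\eta}{k_\star\,\zeta^3(\eta)} .
\end{equation}
The number $z_\star$ cannot be learned from the rotor. For any $b>0$, the wind $bv_w$ and the curve $b^{-3}C_p(z/b)$ produce the same torque as $v_w$ and $C_p$ at every speed. This ambiguity is harmless for control, because it changes neither $k_\star$ nor the optimal speed $v_w/z_\star$.

%%%%%%%%%%%%%%%%%%
\section{Dynamics of the System and Problem Formulation}
\label{sec3}
%%%%%%%%%%%%%%%%%%

We use the one-mass model $J\dot\omega=T_m-T_e$ and write $T_e=k\omega^2$. The control is the gain $k(t)\in[k_-,k_+]$. With $x:=J/\omega$ and $w:=\log(v_w/J)$ we have $\log z=w+\log x$, and the model becomes
\begin{equation}
\label{sys}
\dot x=k-y,\qquad y:=g(w+\log x).
\end{equation}
We also refer to $w$ as the wind.\\

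\noindent {\bf Assumption A2} [Wind] The signal $w:[0,\infty)\to[w_-,w_+]$ is uniformly continuous. It is fixed in advance, but unknown.\\

\noindent {\bf Assumption A3} [Measurement] The constants $J,k_-,k_+$ are known, $\omega$ is measured, and $x(0)\in\calx:=[e^{s_--w_+},e^{s_+-w_-}]$.

\subsection{Control task}

A {\em controller} is a Borel map $k(t)=K(t,\omega|_{[0,t]},U)\in[k_-,k_+]$, where $U\in[0,1]$ is a random seed. We require that, under {\bf A1}--{\bf A3} and for every seed, the closed loop has a unique solution on each $[0,T]$. This solution is then a causal Borel function of $(w,U)$. The controller is {\em deterministic} if it does not use $U$.

The reference trajectories solve \eqref{sys} with the true curve, the true wind and the same initial condition.
\begin{itemize}
\item In {\bf S1}, $x_\star=J/\omega_\star$ is the solution for $k\equiv k_\star$. The goal is $\omega-\omega_\star\to0$.
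\item In {\bf S2}, $x^\circ=J/\omega^\circ$ is a Filippov solution for the law $k=k_-$ if $z>z_\star$, $k=k_+$ if $z<z_\star$. The goal is $\omega-\omega^\circ\to0$.
\end{itemize}
We say that {\em exact MPPT is feasible} if some measurable gain with values in $[k_-,k_+]$ yields $z(t)\to z_\star$. This gain may depend on the curve and on the whole future of the wind.

\subsubsection*{Additional assumptions for the convergence rate}

\noindent {\bf Assumption A1'} [Smooth curve] The curve belongs to a known set $\calg$ of curves that satisfy {\bf A1}, and $\calg$ is compact in $C^\infty(\cals)$.\\

\noindent {\bf Assumption A2'} [Turbulent wind] Let $H\in(0,1]$ and $L,\ell,T_g>0$ be given. The wind belongs to the set $\calw_H$ of signals with values in $[w_-,w_+]$ such that, for all $t,t'\ge0$,
$$
|w(t)-w(t')|\le L|t-t'|^H,\qquad \max_{[t,t+T_g]}w-\min_{[t,t+T_g]}w\ge\ell .
$$

\subsection{Discussion on the assumptions}

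\noindent {\bf D1} A random wind is covered, by conditioning, if it is independent of $U$ and its paths satisfy {\bf A2}. The second inequality in {\bf A2'} says that gusts do not die out.\\

\noindent {\bf D2} The numbers $s_\pm,w_\pm$ serve only to exclude stall. The controllers of Section \ref{sec7} use neither them nor $\kappa$. If {\bf A1} holds for arbitrarily large $\cals$, the results of that section hold for every $\omega(0)>0$ and every compact range of positive wind speeds.\\

\noindent {\bf D3} The curve in \cite{BOB} is $C_p(z)=c_1(z-c_2)e^{-c_3z}$, with $c_2=0.144$ and $c_3=11.41$. It has $z_\star\approx0.232$, and $g'>0$ for $0.1\le z\le0.39$. One may take $e^{s_-}=0.2$, $e^{s_+}=0.26$, and gain limits with $g(s_-)<k_-<k_\star<k_+<g(s_+)$. The wind may then vary by a factor $1.5$, arbitrarily fast.\\

\noindent {\bf D4} By \eqref{sys}, the mean of $y$ over a past interval is computable from two samples of $\omega$. Section \ref{sec7} uses only such means. Since $y$ is continuous, $y(t)$ is itself a function of the past data, and the controller of Section \ref{sec8} uses it.

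%%%%%%%%%%%%%%%%%%
\section{Preliminary Lemmata}
\label{sec4}
%%%%%%%%%%%%%%%%%%

From now on {\bf A1}--{\bf A3} are in force and all gains take values in $[k_-,k_+]$. We write
$$
\varpi(\delta):=\delta+\sup_{|t-t'|\le\delta}|w(t)-w(t')| ,
$$
which tends to zero with $\delta$.

\subsection{Boundedness and contraction}

\begin{lemma}
\label{lem1}
Every solution of \eqref{sys} satisfies $x\in\calx$, $\log z\in\cals$, $|\dot x|\le C$ and $|y(t)-y(t')|\le C\varpi(|t-t'|)$.

Let $x_1,x_2$ be solutions for the same curve, with inputs $(k_1,w_1)$ and $(k_2,w_2)$, and let $\tilde x:=x_1-x_2$. Then
\begin{equation}
\label{mvt}
y_1-y_2=A_1(t)\,\tilde x+A_2(t)(w_1-w_2),\qquad c\le A_1,A_2\le C .
\end{equation}
If $k_1-k_2=u+\dot d$ with $d(0)=0$, then
\begin{equation}
\label{iss}
|\tilde x(t)|\le e^{-ct}|\tilde x(0)|+|d(t)|+C\int_0^te^{-c(t-\tau)}\big(|u|+|d|+|w_1-w_2|\big)(\tau)\,d\tau .
\end{equation}
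In particular, $\|\tilde x\|_T\le C(\|u\|_T+\|d\|_T+\|w_1-w_2\|_T)$ when $\tilde x(0)=0$.
\end{lemma}

\begin{proof}
For $x\in\calx$ we have $w+\log x\in\cals$. At the upper end of $\calx$, $y\ge g(s_+)>k_+$. At the lower end, $y\le g(s_-)<k_-$. So $\calx$ is invariant, and the first claims follow. Identity \eqref{mvt} is the mean value theorem. It gives
$$
\frac{d}{dt}(\tilde x-d)=-A_1(\tilde x-d)-A_1d+u-A_2(w_1-w_2),
$$
whence \eqref{iss}. The last claim follows from Young's convolution inequality.
\end{proof}

\subsection{A key identity}

The next lemma compares the two responses to a pulse in the {\em same} wind. Its error term does not involve the regularity of the wind.

\begin{lemma}
\label{lem2}
Starting from the same state at time $t_0$, apply the constant gains $u\pm a$, with $a>0$. Let $y^\pm$ be the resulting values of $y$ at time $t_0+\tau$, where $0\le\tau\le1$. Then $0\le y^+-y^-\le Ca\tau$. Moreover, for each scalar $C^1$ function $F$ there is $\bar y\in[y^-,y^+]$ such that
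\begin{equation}
\label{key}
F(y^+)-F(y^-)=\frac{2a\tau}{x(t_0)}\,F'(\bar y)\,\gamma(\bar y)\,\big(1+O(\tau)\big),
\end{equation}
where $O(\tau)$ does not depend on $F$ and its constant does not depend on $a$.
\end{lemma}

\begin{proof}
By \eqref{mvt}, $\tilde x=x^+-x^-$ solves $\dot{\tilde x}=2a-A_1\tilde x$ with $\tilde x(t_0)=0$. Thus $\tilde x(t_0+\tau)=2a\tau(1+O(\tau))$, and it is nonnegative. Since $x^\pm=x(t_0)+O(\tau)$,
$$
\log x^+-\log x^-=\frac{2a\tau}{x(t_0)}\big(1+O(\tau)\big).
$$
This is also the difference of the two arguments of $g$. Apply the mean value theorem to $F\circ g$, whose derivative is $(F'\gamma)\circ g$.
\end{proof}

\subsection{The effect of gusts}

\begin{lemma}
\label{lem3}
Under {\bf A1'} and {\bf A2'} there are $T_s,d_0,\ell_0>0$ with the following property. Suppose that $k=\hat k+\dot d$ on an interval of length $T_s$, with $\hat k\in[k_-,k_+]$ constant and $|d|\le d_0$. Then $y$ takes every value in $[\hat k-\ell_0,\hat k+\ell_0]$ on that interval.
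\end{lemma}

\begin{proof}
We have $\frac{d}{dt}(x-d)=\hat k-y$. If $|y-\hat k|\le d_0$ throughout a window of length $T_g$, then $x$ and $g^{-1}(y)$ oscillate there by at most $Cd_0$. So does $w=g^{-1}(y)-\log x$. For small $d_0$ this contradicts {\bf A2'}. Hence $|y-\hat k|>d_0$ somewhere in each window. As $y$ is H\"older continuous, the integral of $|y-\hat k|$ over each window is at least some $c_0>0$.

Over $n$ consecutive windows we get $\int|y-\hat k|\ge nc_0$, while $|\int(y-\hat k)|\le C$ because $x-d$ is bounded. Fix $n\ge2C/c_0$. The positive and negative parts of $y-\hat k$ then both have integral at least $nc_0/4$. The claim follows by continuity, with $T_s=nT_g$ and $\ell_0=c_0/(4T_g)$.
\end{proof}

\subsection{A change of measure}

We need the following standard consequence of Girsanov's theorem.

\begin{lemma}
\label{lem4}
Let $B$ be a Brownian motion independent of $U$. Let $\psi$ be a bounded process, progressively measurable for the augmented filtration generated by $U$ and $B$, and let $\tilde B_t:=B_t+\int_0^t\psi$. The total variation distance between the laws of $(U,B)$ and $(U,\tilde B)$ on $[0,T]$ is at most $\frac12(\E\|\psi\|_T^2)^{1/2}$.
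\end{lemma}

\begin{proof}
Let $d\mathbb Q=\exp(-\int_0^T\psi\,dB-\frac12\|\psi\|_T^2)\,d\Prob$. Under $\mathbb Q$, the pair $(U,\tilde B)$ has the law that $(U,B)$ has under $\Prob$ \cite[Chapter VIII]{RY}. The relative entropy of $\Prob$ with respect to $\mathbb Q$ is $\frac12\E\|\psi\|_T^2$. Pinsker's inequality \cite{TSY} gives the bound.
\end{proof}

%%%%%%%%%%%%%%%%%%
\section{Regression Equations Free of the Wind}
\label{sec5}
%%%%%%%%%%%%%%%%%%

Only one of the two responses in Lemma \ref{lem2} can be observed. If a fair coin selects it, their difference appears as a conditional mean. Let $\sigma_0,\sigma_1,\dots$ be independent fair signs drawn from $U$, and let $\calf_n$ be the $\sigma$-field generated by $\sigma_0,\dots,\sigma_{n-1}$.

\subsection{A scalar regression equation}

Divide time into steps $[t_n,t_{n+1})$ of length $\delta_n\le1$, with $t_0=0$. On step $n$ apply the constant gain
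\begin{equation}
\label{gain}
k_n=u_n+a_n\sigma_n ,
\end{equation}
where $u_n$, $a_n\ge0$ and $\delta_n$ are $\calf_n$-measurable. Define the measured quantities
\begin{equation}
\label{YZ}
Y_{n+1}:=k_n-\frac{x(t_{n+1})-x(t_n)}{\delta_n},\qquad
Z_n:=\frac{2x(t_n)}{a_n\delta_n}\,\sigma_n\,(Y_{n+1}-Y_n),
\end{equation}
the second one for $n\ge1$ and $a_n>0$. Note that $Y_{n+1}$ is the mean of $y$ over step $n$.

\begin{proposition}
\label{pro1}
Under {\bf A1}--{\bf A3}, whenever $Z_n$ is defined,
$$
\E[Z_n\,|\,\calf_n]=\gamma(y(t_n))+O(\varpi(\delta_n)),\qquad |Z_n|\le\frac{C}{a_n\delta_n}.
$$
\end{proposition}

\begin{proof}
The wind is fixed, so $t_n$, $x(t_n)$ and $Y_n$ are $\calf_n$-measurable. Average over the two values of $\sigma_n$ and use \eqref{key} with $F(y)=y$:
$$
\E[Z_n\,|\,\calf_n]=\frac{x(t_n)}{a_n\delta_n^2}\int_0^{\delta_n}(y^+-y^-)\,d\tau
=\int_0^{\delta_n}\frac{2\tau}{\delta_n^2}\Big(\gamma(y(t_n))+O(\varpi(\delta_n))\Big)d\tau .
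$$
The last equality uses Lemma \ref{lem1} and the Lipschitz continuity of $\gamma$. This is the first claim. The second holds because $y$ is bounded.
\end{proof}

\subsection{A vector regression equation}

The bias $\varpi(\delta)$ is too large for the optimal rate. We reduce it by passing $y$ through a nonlinear function before differencing.

Fix a small $a>0$ and an integer $m>1/H$. An {\em epoch} consists of $N$ slots $[t_n,t_n+2\delta)$ and has length $\Theta=2N\delta$. Given $\hat k\in[k_-+a,k_+-a]$, apply $\hat k+a\sigma_n$ on the first half of slot $n$ and $\hat k-a\sigma_n$ on the second half. Thus
\begin{equation}
\label{doublet}
k=\hat k+\dot d,\qquad |d|\le a\delta,
\end{equation}
and $d$ vanishes at the ends of each slot. Put $h:=\delta^{1/(m+2)}$ and, with $\xi:=(y-\hat k)/h$, define
$$
p(y):=(1,\xi,\dots,\xi^m)^\top,\qquad f(y):=\max\{1-\xi^2,0\}\,p(y),\qquad F(y):=\int_{\hat k}^yf(q)\,dq .
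$$
With $y_n:=y(t_n+\delta)$, form the measured quantities
$$
{\cal Z}_n:=\frac{\sigma_nx(t_n)}{a\delta}\big[F(y_n)-F(y(t_n))\big],\qquad
{\cal Z}:=\frac1N\sum_n{\cal Z}_n,\qquad M:=\frac1N\sum_nf(y_n)p^\top(y_n).
$$

\begin{proposition}
\label{pro2}
Assume {\bf A1'}, {\bf A2'} and {\bf A3}, and let $\mu:=(1+1/H)/(m+2)$. If $\delta$ is small enough and $\Theta\ge T_s$, then $M$ is invertible, and the first entry $\hat\gamma$ of $M^{-1}{\cal Z}$ satisfies
\begin{equation}
\label{epoch}
\big(\E|\hat\gamma-\gamma(\hat k)|^2\big)^{1/2}\le C\delta^{-\mu}\big(\delta+\delta^{H-1/2}\,\Theta^{-1/2}\big).
\end{equation}
This holds uniformly in $\hat k$ and in the initial time and state of the epoch.
\end{proposition}

\begin{proof}
{\em (Regression)} The function $f\gamma$ is bounded and has Lipschitz constant $O(1/h)$. Apply \eqref{key} to each entry of $F$. Since $y_n\in\{y^-,y^+\}$, we get, for either value of $\sigma_n$,
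$$
\E[{\cal Z}_n\,|\,\calf_n]=f(y_n)\gamma(y_n)+O(\delta/h).
$$
Let $\vartheta$ have the entries $h^l\gamma^{(l)}(\hat k)/l!$, $l=0,\dots,m$. On the support of $f$, Taylor's formula gives $\gamma=p^\top\vartheta+O(h^{m+1})$, and $h^{m+1}=\delta/h$. Hence
\begin{equation}
\label{lre}
{\cal Z}=M\vartheta+O(\delta/h)+\frac1N\sum_n\big({\cal Z}_n-\E[{\cal Z}_n\,|\,\calf_n]\big).
\end{equation}
As $f$ is bounded and $y$ is $H$-H\"older, $|{\cal Z}_n|\le C\delta^{H-1}$. Martingale differences are orthogonal, so the last term has root mean square at most $C\delta^{H-1}N^{-1/2}\le C\delta^{H-1/2}\Theta^{-1/2}$.

{\em (Excitation)} Fix disjoint closed intervals $I_0,\dots,I_m\subset[-\frac12,\frac12]$ of positive length. For small $\delta$ we have $a\delta\le d_0$ and $h\le\ell_0$. By Lemma \ref{lem3}, $y$ passes through the center of each interval $\hat k+hI_l$ in every window of length $T_s$. By H\"older continuity, it stays in $\hat k+hI_l$ during a subinterval of the window of length $ch^{1/H}$. This length is much larger than $\delta$, because $H(m+2)>1$. Therefore, for each $l$, at least a fraction $ch^{1/H}$ of the $y_n$ lie in $\hat k+hI_l$. For any unit vector $v$,
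$$
v^\top Mv\ge ch^{1/H}\sum_{l=0}^m\min_{\xi\in I_l}(v_0+v_1\xi+\dots+v_m\xi^m)^2\ge ch^{1/H}.
$$
The last step uses compactness of the unit sphere and the fact that a nonzero polynomial of degree at most $m$ cannot have a root in every $I_l$. As $M$ is symmetric, $\|M^{-1}\|\le Ch^{-1/H}$ for all values of the signs. Multiplying \eqref{lre} by $M^{-1}$ gives \eqref{epoch}, since $h^{-1-1/H}=\delta^{-\mu}$.
\end{proof}

%%%%%%%%%%%%%%%%%%
\section{Necessity of Randomization}
\label{sec6}
%%%%%%%%%%%%%%%%%%

\begin{proposition}
\label{pro3}
Let $g$ satisfy {\bf A1}, let $\bar w\in(w_-,w_+)$ be a constant wind, and let $\varepsilon>0$. Let $\tilde g$ be any curve sufficiently close to $g$ in $C^2(\cals)$ whose optimal gain $\tilde k_\star$ differs from $k_\star$. For every deterministic controller there is an $\varepsilon$-Lipschitz wind $\tilde w$, with $|\tilde w-\bar w|\le\varepsilon$, such that:
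\begin{itemize}
\item[(i)] the pairs $(g,\bar w)$ and $(\tilde g,\tilde w)$ produce the same $\omega$ and $T_e$ for all time;
\item[(ii)] exact MPPT is feasible for both pairs;
\item[(iii)] for at least one pair, the controller achieves neither $z\to z_\star$ nor $\omega-\omega_\star\to0$.
\end{itemize}
\end{proposition}

\begin{proof}
Let $x$ be the closed-loop solution for $(g,\bar w)$, and let $s:=\bar w+\log x$. Whatever the controller, $|\dot s|\le C$ and $s$ stays in a fixed compact subinterval of the interior of $\cals$. On that subinterval, $\chi:=\tilde g^{-1}\circ g-\mathrm{id}$ tends to zero in $C^1$ as $\tilde g\to g$. Define
$$
\tilde w(t):=\bar w+\chi(s(t)).
$$
Because the controller is deterministic, this is a fixed signal, and it has the stated bounds. Moreover $\tilde g(\tilde w+\log x)=g(s)$. So $x$ also solves the closed loop for $(\tilde g,\tilde w)$, with the same $y$. This proves (i).

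The optimal trajectory of the second pair is $x_o:=\tilde z_\star e^{-\tilde w}$. It lies in $\calx$ and is generated by the gain $\tilde k_\star+\dot x_o$, which is admissible for $\tilde g$ close to $g$. By \eqref{iss}, this gain achieves exact MPPT from any initial state in $\calx$. For the first pair use $k\equiv k_\star$. This proves (ii).

If $z\to z_\star$, then $y\to k_\star$. If $\omega-\omega_\star\to0$, then $y-(k_\star-\dot x_\star)\to0$, with $x_\star$ bounded. In both cases the time average of $y$ tends to the optimal gain. The two pairs share $y$ and have different optimal gains, which proves (iii).
\end{proof}

\subsubsection*{Discussion}
\noindent {\bf D5} One may take $\tilde g=(1+\lambda)g$ with $\lambda\neq 0$ small. For the curve in {\bf D3} this changes only $c_1$. So the obstruction is present even when the shape of the curve is known and a single parameter, entering linearly, is not.

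%%%%%%%%%%%%%%%%%%
\section{An Adaptive MPPT Controller}
\label{sec7}
%%%%%%%%%%%%%%%%%%

This section contains the main convergence result. By \eqref{sector}, the sign of $D(\hat k)$ tells us how to correct an estimate $\hat k$ of $k_\star$. Proposition \ref{pro1} measures $\gamma$ at the current value of $y$, which the wind moves. We therefore wait until $y$ is close to $\hat k$. This must happen, since otherwise $x$ would drift without bound.

\subsection{Estimation of the optimal gain}

Choose any $\bar a\in(0,\frac12(k_+-k_-)]$, $\bar\delta\in(0,1]$, $\beta>0$ and $\hat k_0\in[k_-,k_+]$. Steps $0$ and $1$ have length $\bar\delta$ and gain $\hat k_0$, and $\hat k_2:=\hat k_0$. At step $n\ge2$, let $j-1$ be the number of earlier tests, and put $\varrho_j:=j^{-1/6}$. The step is a {\em test} if
\begin{equation}
\label{test}
|Y_n-\hat k_n|\le\bar a\varrho_j+|Y_n-Y_{n-1}| .
\end{equation}
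We apply \eqref{gain} with $\delta_n=\bar\delta\varrho_j$ and $u_n=\sat_{[k_-+a_n,\,k_+-a_n]}(\bar u_n)$, where $a_n$ and $\bar u_n$ are chosen as follows.
\begin{itemize}
\item On a test, $a_n=\bar a\varrho_j$, $\bar u_n=\hat k_n$, and
\begin{equation}
\label{update}
\hat k_{n+1}=\sat_{[k_-,k_+]}\Big(\hat k_n+\frac{\beta}{j}\,(Z_n-3\hat k_n)\Big).
\end{equation}
\item On any other step, called {\em ordinary}, $a_n=0$ and $\hat k_{n+1}=\hat k_n$. In {\bf S1}, $\bar u_n=\hat k_n$. In {\bf S2}, $\bar u_n=k_-$ if $Y_n>\hat k_n$, and $\bar u_n=k_+$ otherwise.
\end{itemize}

\begin{proposition}
\label{pro4}
Consider \eqref{sys} under {\bf A1}--{\bf A3}, with the controller above. Then $t_n\to\infty$, $a_n\to0$, $\delta_n\to0$, and the following hold almost surely.
\begin{itemize}
\item[(i)] $\hat k_n\to k_\star$.
\item[(ii)] In {\bf S1}, $k(t)\to k_\star$ and $\omega(t)-\omega_\star(t)\to0$.
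\item[(iii)] In {\bf S2}, $\omega(t)-\omega^\circ(t)\to0$. If exact MPPT is feasible, then $z(t)\to z_\star$.
\end{itemize}
\end{proposition}

\begin{proof}
For later use, we rely on only three properties of $(a_n,\delta_n)$ on ordinary steps. They hold for every seed:
\begin{equation}
\label{prop}
t_n\to\infty;\qquad a_n\to0;\qquad \delta_n\to0\ \text{ if there are infinitely many tests.}
\end{equation}
The first follows from $\sum\varrho_j=\infty$, and the others are immediate.

{\em (Tests recur)} Suppose that there is a last test, or none. Eventually $j$ and $\hat k$ are constant and \eqref{test} fails. Then $Y_n-\hat k$ has the same sign as $Y_{n-1}-\hat k$, and its modulus exceeds $\bar a\varrho_j$. Say the sign is positive. In both scenarios $k_n\le\hat k+2a_n$, so
$$
x(t_{n+1})-x(t_n)=\delta_n(k_n-Y_{n+1})\le\delta_n(2a_n-\bar a\varrho_j).
$$
By \eqref{prop}, $x(t_n)\to-\infty$, contradicting Lemma \ref{lem1}. The negative sign is symmetric. So there are infinitely many tests, and $\delta_n\to0$. By uniform continuity of $y$,
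\begin{equation}
\label{close}
Y_n-Y_{n-1}\to0,\qquad \sup_{t\in[t_n,t_{n+1}]}|y(t)-Y_n|\to0 .
\end{equation}

{\em (Convergence of the gain)} Let $n_j$ be the index of the $j$-th test. The event $\{n_j=n\}$ belongs to $\calf_n$. By \eqref{test} and \eqref{close}, $y(t_{n_j})-\hat k_{n_j}\to0$. Proposition \ref{pro1} then gives
$$
\E[Z_{n_j}-3\hat k_{n_j}\,|\,\calf_{n_j}]=D(\hat k_{n_j})+b_j,\qquad b_j\to0,\qquad |Z_{n_j}|\le Cj^{1/3}.
$$
Let $V_j:=(\hat k_{n_j}-k_\star)^2$. The projection in \eqref{update} does not increase the distance to $k_\star$. Expanding the square and using \eqref{sector} and Young's inequality,
\begin{equation}
\label{lyap}
V_{j+1}\le\Big(1-\frac{\beta D_-}{j}\Big)V_j+\frac{\beta b_j^2}{D_-j}+m_j+Cj^{-4/3}.
\end{equation}
Here $m_j:=\frac{2\beta}{j}(\hat k_{n_j}-k_\star)(Z_{n_j}-\E[Z_{n_j}|\calf_{n_j}])$ is a martingale difference with $|m_j|\le Cj^{-2/3}$. Hence $\sum m_j$ converges almost surely, and $Q_j:=\sum_{l\ge j}(m_l+Cl^{-4/3})\to0$. The sequence $\bar V_j:=V_j+Q_j$ satisfies
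$$
\bar V_{j+1}\le\Big(1-\frac{\beta D_-}{j}\Big)\bar V_j+o(1/j).
$$
Since $\sum1/j=\infty$, we get $\limsup\bar V_j\le0$. This proves (i). Claim (ii) follows from (i), $a_n\to0$ and \eqref{iss}.

{\em (Scenario {\bf S2})} Let $(x_2,k_2,y_2)$ be either the reference $x^\circ$ with its gain and output, or a solution that achieves exact MPPT. In both cases, for almost every $t$,
$$
k_2(t)=k_+\qquad\text{or}\qquad y_2(t)\ge k_\star-o(1),
$$
as $t\to\infty$. Let $\tilde x:=x-x_2$ and $\varepsilon>0$. Consider a large $t\in[t_n,t_{n+1})$ with $\tilde x(t)\ge\varepsilon$. In the first alternative, $k(t)\le k_2(t)$. In the second, \eqref{mvt}, \eqref{close} and (i) give $Y_n-\hat k_n\ge c\varepsilon-o(1)$. The step is then ordinary, and $k(t)\le k_-+2a_n\le k_2(t)+o(1)$. In either case
$$
\dot{\tilde x}=k-k_2-A_1\tilde x\le-c\varepsilon+o(1).
$$
The case $\tilde x\le-\varepsilon$ is symmetric. Hence $\limsup|\tilde x|\le\varepsilon$, which proves both parts of (iii).
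\end{proof}

With a fixed sampling period and noisy samples, convergence is replaced by an error bound.

\begin{corollary}
\label{cor1}
In the controller above, replace $\varrho_j$ by $1$ and $\beta/j$ by a constant $\beta\le1/D_-$. Suppose that the samples $x(t_n)$ have errors $\nu_n$, independent of $U$, with $|\nu_n|\le\bar a\bar\delta/4$. Then tests recur and, with $C$ independent of the tuning,
$$
\limsup_{j\to\infty}\E(\hat k_{n_j}-k_\star)^2\le C\Big(\bar a^2+\varpi^2(\bar\delta)+\frac{\beta}{\bar a^2\bar\delta^2}\Big).
$$
\end{corollary}

\begin{proof}
Condition on the errors. They change each $Y_n$ by at most $\bar a/2$, so the recurrence argument still applies. At a test, $|y(t_n)-\hat k_n|\le C(\bar a+\varpi(\bar\delta))$. The errors do not depend on $\sigma_n$, so they only multiply $\E[Z_n|\calf_n]$ by $1+\nu_n/x(t_n)$. Thus $|b_j|\le C(\bar a+\varpi(\bar\delta))$ and $|Z_n|\le C/(\bar a\bar\delta)$. As in \eqref{lyap},
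$$
\E V_{j+1}\le(1-\beta D_-)\E V_j+C\beta(\bar a+\varpi(\bar\delta))^2+C\beta^2/(\bar a\bar\delta)^2 ,
$$
and the claim follows by iteration.
\end{proof}

\subsection{Estimation of the wind and of the power coefficient}

To learn the rest of $\gamma$, we also probe on ordinary steps. A {\em cell of depth $m$} is an interval $[i2^{-m},(i+1)2^{-m})$ with $i\in\mathbb Z$. We maintain a partition of $\rea$ into {\em active} cells, initially those of depth $0$, and a function $\hat\gamma$, initially equal to $1$. Tests are unchanged. Ordinary steps keep the same $\bar u_n$ and are modified as follows.
\begin{itemize}
\item Let $I$ be the active cell containing $Y_n$, and let $m$ be its depth. Use $a_n=\bar a2^{-m}$ and $\delta_n=\bar\delta2^{-m}$, and assign $Z_n$ to $I$.
\item When $I$ has received $2^{6m}$ values, set $\hat\gamma$ on $I$ to the larger of their mean and $2^{-m}$. Then replace $I$ by its two halves.
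\end{itemize}
Let $\hat\gamma_n$ be the function available at time $t_n$. Following \eqref{zeta}, put
$$
\hat\zeta_n(\eta):=\exp\int_{\hat k_n}^\eta\frac{dq}{\hat\gamma_n(q)},\qquad
{\cal Y}:=\big[\liminf_{t\to\infty}y(t),\;\limsup_{t\to\infty}y(t)\big].
$$

\begin{proposition}
\label{pro5}
Under {\bf A1}--{\bf A3}, Proposition \ref{pro4} holds for the modified controller. In addition, almost surely,
\begin{equation}
\label{wind}
\omega(t_n)\,\hat\zeta_n(Y_n)-\frac{v_w(t_n)}{z_\star}\to0 ,
\end{equation}
and, uniformly in $\eta=g(\log z)\in{\cal Y}$,
\begin{equation}
\label{curve}
\Big(\hat\zeta_n(\eta),\;\frac{\eta}{\hat k_n\hat\zeta_n^3(\eta)}\Big)\to\Big(\frac{z}{z_\star},\;\frac{C_p(z)}{C_p(z_\star)}\Big).
\end{equation}
\end{proposition}

\begin{proof}
At most $C2^m$ cells of depth $m$ meet $g(\cals)$, so each depth is used on finitely many steps. If there are infinitely many ordinary steps, their depth therefore tends to infinity. Completing a cell takes time at least $\bar\delta$. Hence \eqref{prop} holds, and the proof of Proposition \ref{pro4} applies.

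For a cell $I$ of depth $m$, let
$$
\xi_I:=2^{-6m}\sum_{n\text{ assigned to }I}\big(Z_n-\E[Z_n|\calf_n]\big).
$$
The assignment of step $n$ is $\calf_n$-measurable. The sum has at most $2^{6m}$ terms, each bounded by $C2^{2m}$. Thus $\E\xi_I^2\le C2^{-2m}$, and $\sum_I\E\xi_I^2\le C\sum_m2^{-m}<\infty$. Almost surely, then, $\xi_I\to0$ uniformly as the depth tends to infinity.

A step of depth $m$ has index $n\ge m$. By Proposition \ref{pro1} and \eqref{close}, $\E[Z_n|\calf_n]-\gamma(Y_n)\to0$. It follows that the value recorded on a completed cell $I$ differs from $\gamma$ on $I\cap g(\cals)$ by an amount that tends to zero with $2^{-m}$, uniformly in $I$. All recorded values are positive and $\gamma\ge c$. So the functions $\hat\gamma_n$ have a common positive, possibly random, lower bound.

Along the tests, $Y_n\to k_\star$, and hence $k_\star\in{\cal Y}$. Let $\eta\ne k_\star$ be an interior point of ${\cal Y}$ that is not dyadic. Then $y(t)=\eta$ for arbitrarily large $t$. By \eqref{close}, a subsequence of $Y_n$ tends to $\eta$, and its steps are eventually ordinary. No cell containing $\eta$ can stay active forever, so $\hat\gamma_n(\eta)\to\gamma(\eta)$.

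By dominated convergence, $1/\hat\gamma_n\to1/\gamma$ in $L^1({\cal Y})$. Therefore $\hat\zeta_n\to\zeta$ uniformly on ${\cal Y}$, and \eqref{zeta} gives \eqref{curve}. The $\hat\zeta_n$ have a common Lipschitz constant on $g(\cals)$, and the distance from $Y_n$ to ${\cal Y}$ tends to zero. Hence $\hat\zeta_n(Y_n)-\zeta(y(t_n))\to0$. This is \eqref{wind}, because $\omega\zeta(y)=v_w/z_\star$.
\end{proof}

\subsubsection*{Discussion}
\noindent {\bf D6} For the three-parameter curve, $C_p(z)/C_p(z_\star)=(1+\xi)e^{-\xi}$, where $\xi=b\,(z/z_\star-1)$ and $b:=c_3z_\star$. This function is strictly monotone on each side of $\xi=0$. If ${\cal Y}$ is not a single point, the limit \eqref{curve} thus determines $b$, and
$$
c_1=\frac{k_\star b\,e^b}{\kappa z_\star^4},\qquad c_2=z_\star\Big(1-\frac1b\Big),\qquad c_3=\frac b{z_\star}.
$$
By \eqref{wind}, the long-run mean wind speed is enough to fix $z_\star$. Given that number and $\kappa$, the parameters sought in \cite{BOB} are identified on-grid, in closed loop, without a wind signal.

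%%%%%%%%%%%%%%%%%%
\section{The Optimal Rate in Turbulent Wind}
\label{sec8}
%%%%%%%%%%%%%%%%%%

Probing disturbs the rotor, and so does a wrong gain. In scenario {\bf S1} we account for both with the worst-case cost
$$
\calr(T):=\sup_{g\in\calg,\;w\in\calw_H}\E\int_0^T\big(\omega(t)-\omega_\star(t)\big)^2dt ,
$$
for a given controller and initial speed.

A lower bound needs classes that leave something to be learned. Let $|w|_H$ be the sum of the supremum norm and the $H$-H\"older seminorm of $w$.\\

\noindent {\bf Assumption A4} [Richness] The set $\calw_H$ has an interior point for the norm $|\cdot|_H$. For some $g$, the set $\calg$ contains the curves $g^\lambda(s):=g((1+\lambda)s)$ for all small $\lambda\ge0$.\\

The first condition holds whenever $\ell$ is small, as a sinusoid of period $T_g$ shows. The second is compatible with any smooth $g$ that satisfies {\bf A1}, because that assumption is open.

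\begin{proposition}
\label{pro6}
Assume {\bf A1'}, {\bf A2'} and {\bf A3}, and let
$$
\alpha:=\frac{1-2H}{3-2H}.
$$
\begin{itemize}
\item[(i)] If $H>1/2$, there is a controller with $\E(\omega(t)-\omega_\star(t))^2\le Ce^{-ct}$ for all $g\in\calg$ and $w\in\calw_H$. In particular, $\calr$ is bounded.
\item[(ii)] If $H\le1/2$, then for each $\varepsilon>0$ there is a controller with $\calr(T)\le CT^{\alpha+\varepsilon}$ for all $T\ge1$.
\item[(iii)] If $H<1/2$ and {\bf A4} holds, then for each $\varepsilon>0$ there are $c,T_0>0$ such that {\em every} controller has $\calr(T)\ge cT^{\alpha-\varepsilon}$ for all $T\ge T_0$.
\end{itemize}
\end{proposition}

The exponent comes from a balance. Slots of length $2\delta$ displace the rotor by $O(\delta)$, and in time $T$ they give an estimation error of about $\delta^{H-1/2}T^{-1/2}$. The two are equal for $\delta=T^{-1/(3-2H)}$, and then $T\delta^2=T^\alpha$.

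Since $x\in\calx$, errors in $\omega$ and in $x$ are equivalent. We work with $x$.

\begin{proof}[Proof of (i) and (ii)]
Choose $D_\pm$ valid for all of $\calg$, and $a>0$ such that ${\cal K}:=[k_-+a,k_+-a]$ contains all the optimal gains. Let $\theta:=1-D_-/D_+\in(0,1)$. Run consecutive epochs $i=0,1,\dots$, as in Proposition \ref{pro2}, with fresh signs and with $\delta_i=\delta_0\theta^i$, where $\delta_0$ is small. The length $\Theta_i$ is the least multiple of $2\delta_i$ that is at least $T_s$ in case (i), and at least $T_s\delta_i^{2H-3}$ in case (ii). Start from any $\hat k_0\in{\cal K}$, and use the estimate $\hat\gamma_i$ from epoch $i$ to set
$$
\hat k_{i+1}=\sat_{\cal K}\Big(\hat k_i+\frac{\hat\gamma_i-3\hat k_i}{D_+}\Big).
$$
By \eqref{sector}, $|k+D(k)/D_+-k_\star|\le\theta|k-k_\star|$. Let $E_i:=(\E(\hat k_i-k_\star)^2)^{1/2}$. Applying \eqref{epoch} conditionally on the earlier epochs, we obtain
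$$
E_{i+1}\le\theta E_i+C\delta_i^{\,r},
$$
with $r=H-\frac12-\mu$ in case (i) and $r=1-\mu$ in case (ii). Take $m$ so large that $0<r<1$. Then $\theta<\theta^r$, so $E_i\le C\delta_i^{\,r}$. By \eqref{doublet}, Lemma \ref{lem1} applies to $x-x_\star$, with $u=\hat k_i-k_\star$ and $|d|\le a\delta_i$ on epoch $i$.

In case (i) the epoch lengths are bounded. The root mean squares of $u$ and $d$ therefore decay exponentially in $t$. The claim follows from \eqref{iss} and Minkowski's inequality.

In case (ii), let $T\ge1$ fall in epoch $I$. The lengths grow geometrically, so $\delta_I^{2H-3}\le CT$. The $L^2$ bound of Lemma \ref{lem1} gives
$$
\E\|x-x_\star\|_T^2\le C\sum_{i\le I}\Theta_i\delta_i^{2-2\mu}\le C\delta_I^{-(1-2H+2\mu)}\le CT^{\alpha+2\mu/(3-2H)} .
$$
It remains to choose $m$ so that $\mu\le\varepsilon$.
\end{proof}

For the lower bound we use two curves whose optimal gains differ by order $\lambda$, each with its own random wind. The second wind compensates for the change of curve along the ideal trajectory. The controller can then detect the change only by leaving that trajectory, and the turbulence hides small departures.

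\begin{proof}[Proof of (iii)]
Fix $H<H''<H'<1/2$. For large $T$, define the small number $\lambda$ by
\begin{equation}
\label{lam}
T\lambda^{3-2H'}=c_T,
\end{equation}
where the constant $c_T>0$ is chosen at the end. The constants $c,C,c_0$ below do not depend on $\lambda$, $T$, $c_T$ or the controller.

{\em (Two curves)} Take $g$ and $g^\lambda$ from {\bf A4}. On $[k_-,k_+]$, the slope function of $g^\lambda$ is $(1+\lambda)\gamma$. Its optimal gain $k_\lambda$ therefore solves $D(k_\lambda)=-\lambda\gamma(k_\lambda)$. By \eqref{sector},
\begin{equation}
\label{gap}
c\lambda\le k_\lambda-k_\star\le C\lambda .
\end{equation}
For the curve $g$ and a wind $w$, let $\Phi(w,U)$ be the closed-loop solution, and let $\Psi(w)$ be the solution with gain $k_\star$.

{\em (Two winds)} Let $\calw_H$ contain the ball of radius $2\rho$ about $\bar w$. Let $B$ be a Brownian motion independent of $U$, and define
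\begin{equation}
\label{ou}
dG=-\frac1\lambda\,G\,dt+\lambda^{H'-1/2}\,dB,\qquad G(0)=0 .
\end{equation}
This Gaussian process satisfies $\E G^2(t)\le\lambda^{2H'}$ and
$$
\E(G(t)-G(t'))^2\le\lambda^{2H'-1}\min\{|t-t'|,\lambda\}\le\lambda^{2(H'-H'')}|t-t'|^{2H''}.
$$
By the moment form of Kolmogorov's continuity theorem \cite[Chapter I]{RY}, the $q$-th moment of $|G|_H$ on any interval of length $2$ is at most $C_q\lambda^{q(H'-H'')}$, for every large $q$. Let $\tau$ be the infimum of the times $t$ at which the norm $|G|_H$ on $[0,t]$ exceeds $\rho$. That norm is at most a constant times the largest of the norms on the intervals $[l,l+2]$, $l=0,1,\dots,\lfloor t\rfloor$. A union bound and \eqref{lam} give, for large $q$,
\begin{equation}
\label{stop}
\Prob(\tau\le T)\le C_qT\lambda^{q(H'-H'')}\to0\qquad\text{as }T\to\infty .
\end{equation}
Define
$$
w_0(t):=\bar w(t)+G(\min\{t,\tau\}),\qquad \bar x:=\Psi(w_0),\qquad
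w_1:=\frac{w_0+\log\bar x}{1+\lambda}-\log\bar x .
$$
We have $|w_0-\bar w|_H\le\rho$ and $|w_1-w_0|_H\le C\lambda$. So both winds always belong to $\calw_H$, and they are independent of $U$.

For the pair $(g^\lambda,w_1)$, let $x_1$ be the closed-loop solution and let $x_{1\star}$ be the reference, which has gain $k_\lambda$. By the definition of $w_1$, $\bar x$ is the solution for this same pair with gain $k_\star$. By \eqref{mvt} and \eqref{gap}, $c\lambda\min\{t,1\}\le x_{1\star}(t)-\bar x(t)\le C\lambda$. Hence there is $c_0>0$ such that, with $\Delta:=c_0\lambda\sqrt T$,
\begin{equation}
\label{sep}
4\Delta\le\|x_{1\star}-\bar x\|_T\le C\Delta .
\end{equation}
Put $\phi:=\log x_1-\log\bar x$ and $W:=w_0+\lambda\phi$. Then $|\phi|,|\dot\phi|\le C$, so $W\in\calw_H$. Moreover,
$$
g^\lambda(w_1+\log x_1)=g\big(w_0+\log\bar x+(1+\lambda)\phi\big)=g(W+\log x_1).
$$
By uniqueness, $x_1=\Phi(W,U)$. In other words, the controller sees the second pair as the curve $g$ in the wind $W$.

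Suppose, for a contradiction, that $\E\|x-x_\star\|_T^2\le\Delta^2/10$ for every curve in $\calg$ and every wind in $\calw_H$. By independence, the same bound holds for the random winds $w_0$ and $w_1$. Let $\mathrm{TV}$ be the total variation distance between the laws of $(w_0,U)$ and $(W,U)$ on $[0,T]$.

{\em (A small cost separates the laws)} Consider the set
$$
{\cal A}:=\{(w,U):\;\|\Phi(w,U)-\Psi(w)\|_T\le\Delta\}.
$$
By Markov's inequality, $(w_0,U)\in{\cal A}$ with probability at least $0.9$. Likewise, $\|x_1-x_{1\star}\|_T\le\Delta$ with probability at least $0.9$. On the latter event, \eqref{sep} gives $\|x_1-\bar x\|_T\ge3\Delta$. For small $\lambda$, Lemma \ref{lem1} gives
$$
\|\Psi(W)-\bar x\|_T\le C\lambda\|\phi\|_T\le\tfrac12\|x_1-\bar x\|_T .
$$
So $\|\Phi(W,U)-\Psi(W)\|_T\ge\frac32\Delta$ on that event, that is, $(W,U)\notin{\cal A}$. Therefore $\mathrm{TV}\ge0.8$.

{\em (A small cost keeps the laws close)} By \eqref{sep} and the assumed bound, $\E\|\phi\|_T^2\le C\lambda^2T$. Define the bounded, progressively measurable process
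$$
\psi(t):=\lambda^{1/2-H'}\big(\lambda\dot\phi(t)+\phi(t)\big)\,\mathbf 1_{\{t<\tau\}} .
$$
Using $|\dot\phi|\le C$, which is where the torque limits enter, we get
$$
\E\|\psi\|_T^2\le C\lambda^{1-2H'}\lambda^2T=Cc_T .
$$
Choose $c_T$ so that this is at most $1$. Let $\tilde G$ solve \eqref{ou} with $B$ replaced by $\tilde B=B+\int\psi$. Since $\phi(0)=0$, substitution shows that $\tilde G=G+\lambda\phi$ on $[0,\tau]$. On the event $\{\tau>T\}$ we thus have $w_0=\bar w+G$ and $W=\bar w+\tilde G$ on $[0,T]$. The processes $G$ and $\tilde G$ are the same function of $B$ and of $\tilde B$, respectively. Lemma \ref{lem4} and \eqref{stop} yield, for large $T$,
$$
\mathrm{TV}\le\tfrac12+2\,\Prob(\tau\le T)<0.8 .
$$

This contradiction shows that $\calr(T)\ge c\lambda^2T$. By \eqref{lam}, the right-hand side is a positive constant times $T^{(1-2H')/(3-2H')}$. Taking $H'$ close to $H$ completes the proof.
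\end{proof}

%%%%%%%%%%%%%%%%%%
\section{Concluding Remarks and Future Research}
\label{sec9}
%%%%%%%%%%%%%%%%%%

For the one-mass model away from stall, adaptive MPPT needs neither a wind measurement nor a model of the power coefficient. It does need randomization. For smooth curves and gusty winds, the price of learning is set by the roughness of the wind, with a transition at $H=1/2$. For the Kolmogorov exponent $H=1/3$, the minimax cost over rich classes is $T^{1/7+o(1)}$.

The results are theoretical, and no simulations or experiments are reported. Exact convergence uses noise-free measurements and a sampling period that tends to zero. Corollary \ref{cor1} describes what remains with a fixed period and small noise. The estimator of Proposition \ref{pro5} needs growing memory, and the relay in {\bf S2} may switch rapidly. Drive-train flexibility and unsteady aerodynamics, which the model omits, would limit the useful probing frequency on a real machine.

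Several questions remain open. The cost $\calr$ measures speed deviation and not lost energy. An energy analogue would need another reference, since the law $k_\star\omega^2$ need not maximize energy in turbulence. The curves $g^\lambda$ leave the three-parameter family, so the lower bound is not claimed for that family. Finally, we do not know whether the cost can be kept bounded at $H=1/2$, or what the exponent is for curves of finite smoothness.

\end{document}
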